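\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Off}{\mathsf{off}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Tied}{\mathsf{tied}}
\newcommand{\Free}{\mathsf{free}}

\begin{document}

\title{When a Quantum Switch with Pair Requests Does as Well as Its Crossbar: A Sharp Threshold on Link Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quantum switch that serves requests for entanglement between pairs of users. Its links produce Bell pairs independently at random, and a Bell pair is lost after one time-slot. We compare the switch with its crossbar, the bipartite switch that gives each user separate input and output links and carries two copies of the traffic. With perfect links the crossbar is at least as good, and odd cycles of requests can cost the switch a third of its rates. We prove that lossy links reverse the comparison. If every link succeeds with probability at most $p^*=1/(1+2^{-1/3})=0.5575\ldots$, then for every request graph the switch supports all the traffic that its crossbar supports. No larger constant has this property. In graph terms, if vertices survive independently with probabilities at most $p^*$, the expected maximum weight of a matching in a graph is at least half of that in its bipartite double cover. We deduce that, under the same bound on the links, the elementary per-pair and per-link load conditions determine the capacity region to within the factor $0.4762\ldots$, which is best possible.
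\end{abstract}

\section{Introduction}
\label{sec:intro}

Key distribution, sensing and distributed quantum computation all consume entanglement shared between distant users. A quantum switch supplies it by creating Bell pairs with individual users and joining them by entanglement swapping. Vasantam and Towsley \cite{VT} modeled a switch whose links succeed at random and whose Bell pairs last for a single time-slot. They described its capacity region as an average over all link states and proved that a Max-Weight policy attains it. They also remarked on the resemblance of their model to the classical crossbar, whose capacity region is given by one load condition per port \cite{McKeown}.

In this paper we turn that resemblance into a comparison, for requests that involve two users. The request types then form a graph $G$ on the users. Unlike a crossbar, the switch has no input side and output side, so $G$ may contain odd cycles. These can be removed by giving every user an input link and an output link, and offering each request type once in each direction. This doubles both the links and the traffic, and leaves the load on a link unchanged. We call the resulting bipartite switch the \emph{crossbar} of $G$. We ask: which of the two systems has the larger capacity region?

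With perfect links the answer is classical. The crossbar is limited only by its port loads, while the switch must also obey Edmonds' odd-set inequalities \cite{Edmonds}. A triangle of requests can be served at rate $1/3$ per pair, and its crossbar at rate $1/2$. We show that the answer is the opposite one as soon as every link succeeds with probability at most $p^*=1/(1+2^{-1/3})$. This holds for all graphs, all traffic patterns and unequal links, and $p^*$ is the exact threshold. Below it, any achievability result for bipartite switches transfers to general ones without loss.

\textit{Related work:}
The one-slot model of \cite{VT} is a network with randomly varying connectivity in the sense of \cite{Tassiulas}. It was extended to purification in \cite{Panigrahy} and revisited in \cite{Valls}, where the capacity region is again a sum over link states. Switches with longer-lived memories are analyzed in \cite{Dai,Bhambay}. For pair requests and such memories, Srikant \cite{Srikant} obtains explicit achievable regions from linear programs. One of these keeps the odd-set inequalities, and the other drops them at the cost of a factor $2/3$. Both are scaled by a coherence factor, which tends to $\min_{uv}(p_u+p_v-1)^+$ in the limit of a one-slot lifetime, where $p_u$ is the success probability of link $u$. To our knowledge the comparison studied here has not been considered before.

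The closest combinatorial work concerns contention resolution for matchings, in which the edges, rather than the vertices, are present independently \cite{GL,BZ}. Bruggmann and Zenklusen \cite{BZ} weight an edge by the reciprocal of the larger degree of its ends. They obtain the constant $0.4762$ for bipartite graphs, optimal among monotone schemes, and by other means $0.4326$ for general graphs. The bipartite cases of our Theorems~\ref{thm:load} and~\ref{thm:degree} adapt their argument, and the function $\beta$ below is theirs. Comparison with the bipartite double cover is a known device in counting problems \cite{AF,Zhao}, where the cover has more configurations than two copies of the graph. Our proof uses the description of minors of the Tutte matrix by paths and even cycles \cite{Tutte,CG}, and the encoding of weights by degrees of determinants \cite{Murota}. Its new parts are a switching lemma for odd cycles and the interpolation built on it.

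\textit{Our Contributions:} For pair requests, independent links and a one-slot lifetime, we prove the following.
\begin{itemize}
\item If all link probabilities are at most $p^*$, the switch supports all the traffic that its crossbar supports. This fails for every larger constant (Theorem~\ref{thm:main}).
\item Under the same bound, we find the exact trade-off between per-pair and per-link load bounds that guarantees stability on every request graph (Theorem~\ref{thm:load}).
\item For identical links with success probability at most $p^*$, and for every $d$, the complete bipartite graph $K_{d,d}$ has the smallest common service rate among request graphs of maximum degree at most $d$ (Theorem~\ref{thm:degree}).
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} defines the regions that we compare. The theorems are stated in Section~\ref{sec:results}, illustrated in Section~\ref{sec:numerics} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} closes with open problems.

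\section{System Model}
\label{sec:model}

We use the model of \cite{VT}, restricted to pair requests. The users form a set $V=\{1,\dots,K\}$, and each has one link to the switch. In every time-slot, link $j$ produces a Bell pair with probability $p_j\in(0,1]$, independently of the other links and of the past. We then say that the link is \emph{up}. A Bell pair that is not used in its slot is lost.

The request types are the edges of a simple graph $G=(V,E)$. Requests of type $e$ arrive at rate $\lambda_e$ and wait in a queue of length $Q_e$. Arrivals are i.i.d.\ across slots, independent of the links, and have finite second moments. In each slot the switch observes the set $U$ of links that are up, and selects a matching of the induced graph $G[U]$. It attempts a swap for each selected edge $e$ with a waiting request. The attempt succeeds independently with probability $q_e\in(0,1]$, and then one request departs. The Max-Weight policy selects a matching that maximizes the sum of $q_eQ_e$ over its edges.

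\section{Notation and Preliminary Results}
\label{sec:prelim}

It is convenient to measure traffic in swap attempts. We call $x=(\lambda_e/q_e)_{e\in E}$ the \emph{load}.

\begin{defn}[Capacity region]
The set $\cC(G)$ consists of the vectors $(\PP(e\in W))_{e\in E}$, where $W$ is a random matching of $G[U]$ whose distribution may depend on $U$.
\end{defn}

This set depends on the $p_j$, which we omit from the notation. It is a polytope, and it is closed under decreasing coordinates within $\mathbb{R}_+^E$. By \cite[Theorems 1 and 2]{VT}, the switch can be stable only if $x\in\cC(G)$, and Max-Weight stabilizes it if $x\in\theta\,\cC(G)$ for some $0<\theta<1$. We say that the switch \emph{supports} $x$ if $x\in\cC(G)$.

For $\omega\in\mathbb{R}_+^E$, let $\nu_\omega$ denote the maximum weight of a matching, and put
\[
h_G(\omega)=\EE\,\nu_\omega(G[U]).
\]

\begin{lemma}
\label{lem:support}
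A vector $x\ge0$ lies in $\cC(G)$ if and only if $\omega\cdot x\le h_G(\omega)$ for all $\omega\ge0$.
\end{lemma}
\begin{proof}
For any $\omega\in\mathbb{R}^E$, optimizing separately for each $U$ shows that the maximum of $\omega\cdot y$ over $y\in\cC(G)$ is $h_G(\omega^+)$, where $\omega^+$ is the positive part. Since $\omega\cdot x\le\omega^+\cdot x$, the claim follows by separation.
\end{proof}

\begin{defn}[Crossbar]
The crossbar of $G$ is the switch whose request graph is the bipartite double cover $G^\times$. It has two vertices $j^+,j^-$ for each $j\in V$, and two edges $u^+v^-,v^+u^-$ for each $uv\in E$. The links $j^+$ and $j^-$ are each up with probability $p_j$, and all $2K$ links are independent. For $x\in\mathbb{R}^E$, the vector $x^\times$ gives the value $x_e$ to both copies of $e$.
\end{defn}

If $G$ is bipartite, then $G^\times$ is two disjoint copies of $G$, and the two systems are equivalent. Any difference between them is therefore due to odd cycles.

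\section{Main Results}
\label{sec:results}

Throughout, $p^*=1/(1+2^{-1/3})=0.5575\ldots$

\begin{theorem}
\label{thm:main}
Let $G$ be any graph, and suppose that $p_j\le p^*$ for all $j$. Then
\begin{equation}
\label{eq:main}
2\,h_G(\omega)\ \ge\ h_{G^\times}(\omega^\times)\qquad\text{for all }\omega\ge0,
\end{equation}
and consequently
\begin{equation}
\label{eq:transfer}
x^\times\in\cC(G^\times)\quad\Longrightarrow\quad x\in\cC(G).
\end{equation}
For every $\gamma\in(p^*,1]$, both statements fail for the triangle with $p_1=p_2=p_3=\gamma$.
\end{theorem}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} depends on the randomness being in the links. Suppose instead that each request type is available independently with probability $\gamma$, as in wireless models with one ON/OFF channel per queue. With unit weights, twice the expected matching number of the triangle is $6\gamma-6\gamma^2+2\gamma^3$. The expected matching number of its double cover is $6\gamma-6\gamma^2+6\gamma^3+O(\gamma^4)$. So the analogue of \eqref{eq:main} fails for all small $\gamma$.
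\end{remark}

We next use \eqref{eq:transfer} to obtain a counterpart of the classical port conditions. A pair can be served only when both of its links are up, and a link serves at most one pair per slot. Hence $\cC(G)$ is contained in
\[
\cP(G)=\Big\{x\ge0:\ x_{uv}\le p_up_v\ \ (uv\in E),\quad \sum_{v:\,uv\in E}x_{uv}\le p_u\ \ (u\in V)\Big\}.
\]
For $\mu>0$, let $Z_1,Z_2$ be independent Poisson variables of mean $\mu$, and define
\begin{equation}
\label{eq:beta}
\beta(\mu)=\frac{\EE\min(Z_1,Z_2)}{\mu^2}=\EE\,\frac{1}{1+\max(Z_1,Z_2)}.
\end{equation}
The two expressions agree by size-biasing, since $\min(Z_1,Z_2)=Z_1Z_2/\max(Z_1,Z_2)$ with the convention $0/0=0$.

\begin{theorem}
\label{thm:load}
Suppose that $p_j\le p^*$ for all $j$, or that $G$ is bipartite. Let $\mu>0$. If $x\ge0$ satisfies
\begin{equation}
\label{eq:load}
x_{uv}\le\beta(\mu)\,p_up_v\quad(uv\in E),\qquad \sum_{v:\,uv\in E}x_{uv}\le\mu\beta(\mu)\,p_u\quad(u\in V),
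\end{equation}
then $x\in\cC(G)$. For no $\mu$ can $\beta(\mu)$ be replaced by a larger number. In particular,
\[
\beta(1)\,\cP(G)\subseteq\cC(G)\subseteq\cP(G),
\]
and the constant $\beta(1)=0.4762\ldots$ is best possible.
\end{theorem}
\begin{proof}
See Section~\ref{proof:load}.
\end{proof}

For identical links the bound can be made exact at each link quality. For an integer $d\ge1$, let
\[
r_d(\gamma)=d^{-2}\,\EE\min(B_1,B_2),
\]
where $B_1,B_2$ are independent binomial variables with parameters $d$ and $\gamma$.

\begin{theorem}
\label{thm:degree}
Let $p_j=\gamma$ for all $j$, and suppose that $\gamma\le p^*$ or that $G$ is bipartite. If $G$ has maximum degree at most $d$, then it supports the load $r_d(\gamma)$ on every edge. The graph $K_{d,d}$ supports no larger common load.
\end{theorem}
\begin{proof}
See Section~\ref{proof:degree}.
\end{proof}

\section{Numerical Results}
\label{sec:numerics}

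The values in this section are evaluations of exact formulas. For an edge-transitive graph with identical links, averaging over automorphisms shows that the largest common load is $\rho(G)=h_G(\mathbf{1})/|E|$. A path on $k$ vertices has matching number $\lfloor k/2\rfloor$. Summing over the runs of up links on a cycle gives
\begin{equation}
\label{eq:cycles}
\begin{aligned}
\rho(K_3)&=\gamma^2\big(1-\tfrac23\gamma\big),\\
\rho(C_6)&=\gamma^2\big(1-\gamma+\gamma^2-\gamma^3+\tfrac12\gamma^4\big),\\
\rho(K_{2,2})&=\gamma^2\big(1-\gamma+\tfrac12\gamma^2\big).
\end{aligned}
\end{equation}
The six-cycle $C_6$ is the crossbar of the triangle $K_3$. Table~\ref{tab:cycles} shows the two crossing at $p^*$. The triangle falls below $K_{2,2}$ exactly when $\gamma>2/3$, so Theorem~\ref{thm:degree} also needs some bound on $\gamma$.

\begin{table}[h]
\centering
\caption{Largest common load, divided by $\gamma^2$}
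\label{tab:cycles}
\begin{tabular}{l|ccccc}
$\gamma$ & $0.2$ & $0.4$ & $p^*$ & $0.8$ & $1$\\ \hline
$K_3$ & 0.8667 & 0.7333 & 0.6283 & 0.4667 & 0.3333\\
$C_6$ & 0.8328 & 0.7088 & 0.6283 & 0.5328 & 0.5000\\
$K_{2,2}$ & 0.8200 & 0.6800 & 0.5979 & 0.5200 & 0.5000
\end{tabular}
\end{table}

Table~\ref{tab:beta} lists points of the trade-off in Theorem~\ref{thm:load}. For example, suppose that all $p_j\le p^*$ and that no pair needs more than $15\%$ of the slots in which both of its links are up. Then Max-Weight is stable on every request graph as long as each link needs at most $75\%$ of its Bell pairs.

\begin{table}[h]
\centering
\caption{Guaranteed utilizations}
\label{tab:beta}
\begin{tabular}{l|ccccc}
$\mu$ & $0.5$ & $1$ & $2$ & $5$ & $10$\\ \hline
per pair, $\beta(\mu)$ & 0.6527 & 0.4762 & 0.3071 & 0.1502 & 0.0823\\
per link, $\mu\beta(\mu)$ & 0.3263 & 0.4762 & 0.6142 & 0.7509 & 0.8227
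\end{tabular}
\end{table}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

We regard the switch as a crossbar with two modifications: the two links of each user are up or down together, and odd cycles are forbidden. The first modification helps and the second hurts. We remove both gradually, at relative rates for which the expected weight never increases.

Both sides of \eqref{eq:main} are continuous in $\omega$. We may therefore assume that the weights are positive and linearly independent over $\mathbb{Q}$.

A \emph{configuration} $\sigma$ gives each vertex one of the labels $\Off$, $\Out$, $\In$, $\Tied$, $\Free$. Let $A$ be the set of vertices labeled $\Out$, $\Tied$ or $\Free$, and let $B$ be the set of those labeled $\In$, $\Tied$ or $\Free$. An \emph{arc} is an ordered pair $(u,v)$ with $uv\in E$, tail $u\in A$ and head $v\in B$. Its weight is $\omega_{uv}$. A \emph{packing} is a set of arcs with distinct tails and distinct heads. It is a vertex-disjoint union of directed paths and cycles, where cycles of length two are allowed. A packing is \emph{legal} if each of its odd cycles contains a free vertex. Let $f(\sigma)$ be the maximum weight of a legal packing.

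The \emph{shadow} of a packing is the multigraph obtained by forgetting directions. By linear independence, packings of equal weight have the same shadow. So every configuration has a unique \emph{optimal shadow}. We use three more facts.
\begin{itemize}
\item[(F1)] If all labels are $\Off$ or $\Tied$, then $f(\sigma)=2\nu_\omega(G[A])$. Indeed, paths and even cycles split into two matchings, and a matching yields a packing of two-cycles.
\item[(F2)] If no vertex is tied, all packings are legal. Then $f(\sigma)$ is the maximum weight of a matching of $G^\times$ on the vertices $u^+$, $u\in A$, and $v^-$, $v\in B$.
\item[(F3)] Exchanging the labels $\In$ and $\Out$ everywhere preserves $f$ and the optimal shadow, because all arcs can be reversed.
\end{itemize}

Write $\sigma[w\to\ell]$ for the result of giving $w$ the label $\ell$. For a tied vertex $w$, define
\begin{align*}
\Delta_w(\sigma)&=f(\sigma)+f(\sigma[w\to\Off])-f(\sigma[w\to\Out])-f(\sigma[w\to\In]),\\
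\delta_w(\sigma)&=f(\sigma[w\to\Free])-f(\sigma)\ \ge0.
\end{align*}
The first quantity measures the gain from coupling the two links of $w$. The second measures the loss from forbidding odd cycles through $w$.

To compare them we express $f$ by determinants. Consider finite sums $\sum_r c_rt^r$, with real exponents and with coefficients that are polynomials over $\mathbb{Q}$ in further indeterminates. We work in the field of fractions of this ring, and $\deg$ denotes the degree in $t$, with $\deg0=-\infty$. Degrees add under multiplication, and the degree of a sum is at most the largest degree of its terms. By the quotient rule,
\begin{equation}
\label{eq:derivative}
\deg(\partial g/\partial\xi)\le\deg g
\end{equation}
for every indeterminate $\xi$ other than $t$.

Fix $\sigma$. Let $M$ be the $A\times B$ matrix with $M_{uv}=\xi_{uv}t^{\omega_{uv}}$ for each arc $(u,v)$, and with zeros elsewhere. Here $\xi_{vu}=-\xi_{uv}$ when $u$ and $v$ are both tied, and apart from this the $\xi_{uv}$ are distinct indeterminates. Border $M$ with $|B|+1$ new rows and $|A|+1$ new columns, every new entry being another distinct indeterminate. Call the resulting square matrix $N$.

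For a set $X$ of rows and a set $Y$ of columns of $N$, let $f(\sigma)+\phi(X;Y)$ be the maximum weight of a legal packing of $\sigma$ with no tail in $X$ and no head in $Y$. New indices impose no restriction. We write sets by listing their elements, and use $\circ$ for a fixed new row or column. For instance, if $w$ is tied, then $f(\sigma[w\to\Out])=f(\sigma)+\phi(\circ;w)$.

\begin{lemma}
\label{lem:minors}
The matrix $N$ is invertible. Let $\Gamma=(N^{-1})^{\mathsf T}$. If $|X|=|Y|$ and each of $X,Y$ contains at most one new index, then
\begin{equation}
\label{eq:minors}
\deg\det\Gamma[X,Y]=\phi(X;Y).
\end{equation}
In particular, all entries of $\Gamma$ are nonzero. Moreover, $\Delta_w(\sigma)\ge0$ for every tied vertex $w$.
\end{lemma}
\begin{proof}
Let $I\subseteq A$ and $J\subseteq B$ have equal size. The nonzero terms of $\det M[I,J]$ correspond to the packings with tail set $I$ and head set $J$. The monomial of a term determines the shadow, and also the direction of every cycle that has a free vertex. The direction of a path is determined by $I$ and $J$. So packings with the same monomial differ only by reversals of cycles of tied vertices. Reversing such a cycle of length $\ell$ changes the bijection from $I$ to $J$ by an even permutation, and multiplies the product of entries by $(-1)^\ell$. Hence the terms of illegal packings cancel, and those of legal packings do not. It follows that $\deg\det M[I,J]$ is the maximum weight of a legal packing with tail set $I$ and head set $J$.

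Now delete the rows $X$ and columns $Y$ from $N$, and expand the determinant in the border indeterminates. A monomial that occurs determines the sets $I\subseteq A\setminus X$ and $J\subseteq B\setminus Y$ of rows and columns that it leaves unused, and its coefficient is $\pm\det M[I,J]$. Every such pair with $|I|=|J|$ arises, including the empty pair. Indeed, at least $|A|$ new columns and $|B|$ new rows remain. We can match the remaining old rows outside $I$ to new columns, the remaining old columns outside $J$ to new rows, and the leftover new rows and columns to each other. Distinct monomials cannot cancel, so this determinant has degree $f(\sigma)+\phi(X;Y)$. In particular $\deg\det N=f(\sigma)$, and Jacobi's identity for complementary minors gives \eqref{eq:minors}.

Finally,
\[
\Gamma_{w\circ}\Gamma_{\circ w}=\Gamma_{ww}\Gamma_{\circ\circ}-\det\Gamma[\{w,\circ\},\{w,\circ\}],
\]
and both terms on the right have degree $\phi(w;w)$. Therefore
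\[
\Delta_w(\sigma)=\phi(w;w)-\phi(w;\circ)-\phi(\circ;w)\ge0.\qedhere
\]
\end{proof}

Suppose that $v$ is tied and $\delta_v(\sigma)>0$. An optimal packing of $\sigma[v\to\Free]$ is then illegal for $\sigma$. So it contains an odd cycle through $v$ all of whose vertices are tied in $\sigma$. We denote this cycle, without its direction, by $O(\sigma,v)$. It is well defined, being the component of $v$ in the optimal shadow of $\sigma[v\to\Free]$. The next lemma converts the loss at $v$ into a gain at a neighbor of $v$ in nearby configurations.

\begin{lemma}[Switching]
\label{lem:switch}
Let $v$ be tied in $\sigma$ with $\delta=\delta_v(\sigma)>0$. Let $u,w$ be the two neighbors of $v$ on $O=O(\sigma,v)$, in either order. Change the labels of $(u,v)$ as follows:
\[
\tau_1:(\In,\Out),\qquad \tau_2:(\Out,\In),\qquad \tau_3:(\Tied,\Free),\qquad \tau_4:(\Free,\Free),
\]
where $\tau_4$ is defined only if $\delta_u(\sigma)=\delta$. Each of these configurations $\tau$ has the following properties.
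\begin{itemize}
\item[(i)] $f(\tau)-f(\sigma)$ equals $\delta-\omega_{uv}$ for $\tau_1,\tau_2$, and equals $\delta$ for $\tau_3,\tau_4$.
\item[(ii)] The component of $w$ in the optimal shadow of $\tau$ has the same vertex set as $O$.
\item[(iii)] $\Delta_w(\tau)\ge\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Pi$ be an optimal packing of $\sigma[v\to\Free]$. We may give its cycle $O$ either direction. The symbols $N$, $\Gamma$ and $\phi$ refer to $\sigma$.

\emph{Step 1: the gain of an arc.}
For a nonzero entry of $N$, put $\epsilon(i,j)=\deg(N_{ij}\Gamma_{ij})$. For a border entry this is $\phi(i;j)\le0$. For an arc it is $\omega_{ij}+\phi(i;j)$. In that case $f(\sigma)+\epsilon(i,j)$ is the weight of a packing, obtained by adding $(i,j)$ to a best legal packing without tail $i$ and without head $j$. Any illegal cycle of this packing passes through both $i$ and $j$. Hence
\begin{equation}
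\label{eq:eps}
\epsilon(i,j)\le\delta_y(\sigma)\quad\text{for every arc $(i,j)$ and every tied $y\in\{i,j\}$.}
\end{equation}
Removing an arc of $O$ from $\Pi$ leaves a legal packing of $\sigma$, so $\epsilon\ge\delta$ on the arcs of $O$ in both directions. Thus
\begin{equation}
\label{eq:tight}
\phi(v;y)=\phi(y;v)=\delta-\omega_{vy}\qquad\text{for }y\in\{u,w\}.
\end{equation}
Conversely, suppose that $\epsilon(i,v)\ge\delta$. Then $(i,v)$ is an arc, and $\epsilon(i,v)=\delta$ by \eqref{eq:eps}. So this arc belongs to a packing with the same weight as $\Pi$, and hence with the same shadow. We conclude that
\begin{equation}
\label{eq:onlytwo}
\epsilon(i,v)\ge\delta\quad\Longrightarrow\quad i\in\{u,w\}.
\end{equation}

\emph{Step 2: cancellation in minors.}
For nonzero $g,g'$, write $g\approx g'$ if $\deg(g/g'-1)\le-\delta$. Since $\delta>0$, this is an equivalence relation, and equivalent elements have equal degrees. Let $y\in\{u,w\}$. Both $v$ and $y$ are tied, so differentiating $N^{-1}$ gives
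\[
\frac{\partial\Gamma_{ij}}{\partial\xi_{vy}}=-t^{\omega_{vy}}\big(\Gamma_{vj}\Gamma_{iy}-\Gamma_{yj}\Gamma_{iv}\big)
\]
for every row $i$ and column $j$. By \eqref{eq:derivative},
\[
\deg\big(\Gamma_{vj}\Gamma_{iy}-\Gamma_{yj}\Gamma_{iv}\big)\le\deg\Gamma_{ij}-\omega_{vy}.
\]
By \eqref{eq:tight}, the right side equals $\deg(\Gamma_{vj}\Gamma_{vy})-\delta$ when $i=v$, and equals $\deg(\Gamma_{yv}\Gamma_{iv})-\delta$ when $j=v$. Hence
\[
\Gamma_{yj}\approx\frac{\Gamma_{vy}}{\Gamma_{vv}}\,\Gamma_{vj}\quad\text{for all }j,\qquad
\Gamma_{iy}\approx\frac{\Gamma_{yv}}{\Gamma_{vv}}\,\Gamma_{iv}\quad\text{for all }i.
\]

Take distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$, with $k\ge1$ and at most one new index in each list. Suppose that all the rows, or all the columns, lie in $\{u,v,w\}$. On this submatrix we then have $\Gamma_{ij}\approx\alpha_i\alpha'_j$ for suitable nonzero $\alpha_i,\alpha'_j$. Divide each row by $\alpha_i$ and each column by $\alpha'_j$, and subtract the first row from the others. The entries of the first row now have degree $0$, and all other entries have degree at most $-\delta$. By Lemma~\ref{lem:minors},
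\begin{equation}
\label{eq:star}
\phi(i_1,\dots,i_k;\,j_1,\dots,j_k)\le\sum_{l=1}^k\phi(i_l;j_l)-(k-1)\delta.
\end{equation}

\emph{Step 3: the configurations $\tau_1$ and $\tau_2$.}
By (F3) it suffices to treat $\tau_1$. We have $f(\tau_1)-f(\sigma)=\phi(u;v)=\delta-\omega_{uv}$, which is (i). So the optimal shadow of $\tau_1$ is that of $\Pi$ with the edge $uv$ removed, which gives (ii). For (iii), write
\begin{equation}
\label{eq:four}
\Delta_w(\tau_1)=\phi(u;v)+\phi(u,w;v,w)-\phi(u,\circ;v,w)-\phi(u,w;v,\circ).
\end{equation}
From \eqref{eq:star} and \eqref{eq:tight},
\[
\phi(u,\circ;v,w)\le\phi(\circ;w)-\omega_{uv},\qquad \phi(u,w;v,\circ)\le\phi(w;\circ)-\omega_{uv}.
\]
To bound the remaining term, delete row $w$ and column $w$ from $N$ and expand the determinant along column $v$. Some term has degree at least that of the sum. So there is a row $i\ne w$ with $N_{iv}\neq0$ and
\[
\phi(w;w)\ \le\ \deg N_{iv}+\phi(i,w;v,w)\ \le\ \epsilon(i,v)+\phi(w;w)-\delta,
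\]
where the second inequality is \eqref{eq:star}. Thus $\epsilon(i,v)\ge\delta$, and $i=u$ by \eqref{eq:onlytwo}. The first inequality now reads $\phi(u,w;v,w)\ge\phi(w;w)-\omega_{uv}$. Substituting in \eqref{eq:four}, we get $\Delta_w(\tau_1)\ge\delta+\Delta_w(\sigma)\ge\delta$.

\emph{Step 4: the configurations $\tau_3$ and $\tau_4$.}
Let $\tau$ be one of these, and let $S=\{v\}$ or $S=\{u,v\}$ be the set of relabeled vertices. By \eqref{eq:eps}, every arc with its head in $S$ has $\epsilon\le\delta$. Take any legal packing of $\tau$, and let $(i_1,j_1),\dots,(i_k,j_k)$ be its arcs with heads in $S$. Removing them leaves a legal packing of $\sigma$. So the packing has weight at most $f(\sigma)$ if $k=0$, and otherwise, by \eqref{eq:star}, at most
\[
f(\sigma)+\sum_{l=1}^k\omega_{i_lj_l}+\phi(i_1,\dots,i_k;\,j_1,\dots,j_k)\le f(\sigma)+k\delta-(k-1)\delta .
\]
The packing $\Pi$ is legal for $\tau$ and attains this bound. This proves (i) and (ii).

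If $w$ is not a head of the packing, its weight is at most
\[
f(\sigma)+\sum_{l=1}^k\omega_{i_lj_l}+\phi(i_1,\dots,i_k,\circ;\,j_1,\dots,j_k,w)\le f(\sigma)+\phi(\circ;w),
\]
by \eqref{eq:star} with $k+1$ columns. Hence $f(\tau[w\to\Out])\le f(\sigma[w\to\Out])$. By (F3), the same holds with $\In$ in place of $\Out$. Freeing vertices cannot decrease $f$, so $f(\tau[w\to\Off])\ge f(\sigma[w\to\Off])$. Together with (i), this gives $\Delta_w(\tau)\ge\delta+\Delta_w(\sigma)\ge\delta$.
\end{proof}

We now average Lemma~\ref{lem:switch}. Let $a,b,c\ge0$ satisfy $a+b+c=1$ and $(1+c)p_j\le1$ for all $j$. Label the vertices independently, using the following probabilities at vertex $j$:
\[
\Tied:\ ap_j,\qquad \Free:\ bp_j,\qquad \Out:\ cp_j,\qquad \In:\ cp_j,\qquad \Off:\ 1-(1+c)p_j.
\]
Define
\[
F(a,b)=\EE f(\sigma),\qquad D=\EE\sum_{w\text{ tied}}\Delta_w(\sigma),\qquad L=\EE\sum_{v\text{ tied}}\delta_v(\sigma).
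\]

\begin{lemma}
\label{lem:charge}
If $a>0$ and $b^2\le2c^2$, then $a^2D\ge(2ab+b^2+2c^2)L$.
\end{lemma}
\begin{proof}
A \emph{source} is a triple $(\sigma,v,w)$ in which $v$ is tied, $\delta_v(\sigma)>0$, and $w$ is a neighbor of $v$ on $O(\sigma,v)$. Let $u$ be the other neighbor. Call the source \emph{balanced} if $\delta_u(\sigma)=\delta_v(\sigma)$. Its \emph{targets} are the distinct pairs $(\tau_l,w)$ given by Lemma~\ref{lem:switch}. Every source takes a share $1$ of $(\tau_3,w)$. A balanced source also takes a share $1/2$ of each of its targets with $l=1,2,4$. An unbalanced source instead takes a share $1$ of each of those with $l=1,2$.

We claim that the shares of a target $(\tau,w)$ add up to at most $1$. Let $S$ be the set of vertices that are not tied in $\tau$ and lie in the component of $w$ in its optimal shadow. By Lemma~\ref{lem:switch}(ii), $S$ is exactly the set of relabeled vertices, for any source with this target. So $\sigma$ is recovered by making the vertices of $S$ tied. If $|S|=1$, the source is unique. If $S=\{u,v\}$, the only possible sources are $(\sigma,v,w)$ and $(\sigma,u,w)$. When both have this target, Lemma~\ref{lem:switch}(i) gives $\delta_u(\sigma)=\delta_v(\sigma)$. Both are then balanced, and each takes $1/2$. This proves the claim.

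The probabilities of $\tau_1,\tau_2,\tau_3,\tau_4$ equal $\PP(\sigma)$ times $c^2/a^2$, $c^2/a^2$, $b/a$ and $b^2/a^2$, respectively. All terms of $D$ are nonnegative by Lemma~\ref{lem:minors}. Therefore, by Lemma~\ref{lem:switch}(iii),
\[
D\ \ge\ \frac{\min\{ab+c^2+b^2/2,\ \ ab+2c^2\}}{a^2}\sum_{(\sigma,v,w)}\PP(\sigma)\,\delta_v(\sigma),
\]
where the sum is over all sources. This sum equals $2L$, since there are two choices of $w$. The minimum is attained by its first entry because $b^2\le2c^2$.
\end{proof}

We can now prove \eqref{eq:main}. With $c=1-a-b$, the function $F$ is a polynomial in $a$ and $b$. Differentiating the distribution of one vertex at a time gives, for $a>0$,
\[
\frac{\partial F}{\partial a}=\sum_jp_j\,\EE\,\Delta_j(\sigma[j\to\Tied])=\frac Da,\qquad
\frac{\partial F}{\partial b}=\sum_jp_j\,\EE\,(\Delta_j+\delta_j)(\sigma[j\to\Tied])=\frac{D+L}a.
\]
Follow the curve
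\[
a=\big((1-c)^3-2c^3\big)^{1/3},\qquad b=1-a-c,\qquad 0\le c\le1-p^*.
\]
It runs from $(a,b)=(1,0)$ to $(0,p^*)$, with $b\ge0$ throughout and $a>0$ before the endpoint. Along it, $(1+c)p_j\le(2-p^*)p^*\le1$. Also $b^3\le(a+b)^3-a^3=2c^3$, so $b^2\le2c^2$. Denoting derivatives in $c$ by primes, we have $a'+b'=-1$ and
\[
b'=-1+\frac{(a+b)^2+2c^2}{a^2}=\frac{2ab+b^2+2c^2}{a^2}.
\]
By Lemma~\ref{lem:charge},
\[
\frac{dF}{dc}=\frac{-D+b'L}{a}\le0\qquad(0<c<1-p^*).
\]
By continuity and (F1),
\begin{equation}
\label{eq:half}
2h_G(\omega)=F(1,0)\ge F(0,p^*).
\end{equation}

At the endpoint no vertex is tied. Vertex $j$ is free with probability $s_j=p^*p_j$, has each of the labels $\Out$ and $\In$ with probability $p_j-s_j$, and is off otherwise. Since $p_j\le p^*$, we have $s_j\ge p_j^2$. Decrease each $s_j$ in turn to $p_j^2$. All probabilities stay nonnegative, and
\[
\frac{\partial}{\partial s_j}\,\EE f(\sigma)=\EE\,(\Delta_j+\delta_j)(\sigma[j\to\Tied])\ge0,
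\]
so $\EE f$ does not increase. At the end, the $2K$ events $j\in A$ and $j\in B$ are independent and have probabilities $p_j$. By (F2), $\EE f$ is then $h_{G^\times}(\omega^\times)$. With \eqref{eq:half}, this proves \eqref{eq:main}.

If $x^\times\in\cC(G^\times)$, then for all $\omega\ge0$,
\[
2\,\omega\cdot x=\omega^\times\cdot x^\times\le h_{G^\times}(\omega^\times)\le2h_G(\omega).
\]
Lemma~\ref{lem:support} gives \eqref{eq:transfer}.

For the triangle with all link probabilities equal to $\gamma$, \eqref{eq:cycles} yields
\[
2h_{K_3}(\mathbf 1)-h_{C_6}(\mathbf 1)=6\big(\rho(K_3)-\rho(C_6)\big)=\gamma^3\big(2(1-\gamma)^3-\gamma^3\big).
\]
This is negative when $\gamma>p^*$. Then \eqref{eq:main} fails for $\omega=\mathbf 1$, and \eqref{eq:transfer} fails for $x=\rho(C_6)\mathbf 1$. \qed

\subsection{Proof of Theorem~\ref{thm:load}}
\label{proof:load}

If $x$ satisfies \eqref{eq:load} on $G$, then $x^\times$ satisfies it on $G^\times$. By Theorem~\ref{thm:main}, it is enough to treat bipartite $G$, with arbitrary link probabilities. Fix $\omega\ge0$, and for $n\in\mathbb{R}_+^V$ let
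\[
g(n)=\max\Big\{\omega\cdot y:\ y\in\mathbb{R}_+^E,\ \ \sum_{e\ni u}y_e\le n_u\ \ (u\in V)\Big\}.
\]
Since $G$ is bipartite, $g(\mathbf 1_U)=\nu_\omega(G[U])$. The function $g$ is concave. A concave function $\psi$ satisfies $\psi(k)\le\psi(0)+k(\psi(1)-\psi(0))$ for all integers $k\ge0$. So its expectation does not increase when a Bernoulli variable is replaced by a Poisson variable of the same mean. Replacing one coordinate at a time gives
\[
h_G(\omega)\ge\EE\,g(n),
\]
where the $n_u$ are independent Poisson variables with means $p_u$.

Create $n_u$ copies of each vertex $u$. For each $uv\in E$, join each copy of $u$ to each copy of $v$ independently with probability
\[
z_{uv}=\frac{x_{uv}}{\beta(\mu)\,p_up_v}\le1.
\]
As in \cite{BZ}, give every resulting edge a value equal to the reciprocal of the larger degree of its ends. The values at any copy add up to at most $1$. Hence the totals $y_{uv}$, taken over the edges between copies of $u$ and copies of $v$, are feasible for $g(n)$.

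By size-biasing $n_u$ and $n_v$,
\[
\EE\,y_{uv}=p_up_vz_{uv}\,\EE\,\frac1{1+\max(Z_u,Z_v)},
\]
where $Z_u$ and $Z_v$ count the other neighbors of an additional copy of $u$ and an additional copy of $v$. These neighbors lie on opposite sides of the bipartition, so $Z_u$ and $Z_v$ are independent. The variable $Z_u$ is Poisson with mean $\sum_{v'}z_{uv'}p_{v'}$, which is at most $\mu$ by \eqref{eq:load}. The same holds for $Z_v$. By \eqref{eq:beta} and monotonicity, $\EE\,y_{uv}\ge x_{uv}$. Thus $h_G(\omega)\ge\omega\cdot x$, and Lemma~\ref{lem:support} gives $x\in\cC(G)$.

For optimality, suppose that the statement holds with $\theta$ in place of $\beta(\mu)$. Take $G=K_{d,d}$ with $p_j=\mu/d$, where $d$ is large enough that $\mu/d\le p^*$. The load $x_e=\theta\mu^2/d^2$ satisfies both conditions, and its total is $\theta\mu^2$. A maximum matching has size $\min(B_1,B_2)$, where $B_1,B_2$ count the up links on the two sides. So $\theta\mu^2\le\EE\min(B_1,B_2)$. As $d\to\infty$, these counts converge to independent Poisson variables of mean $\mu$, with bounded second moments. Hence $\theta\le\beta(\mu)$. \qed

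\subsection{Proof of Theorem~\ref{thm:degree}}
\label{proof:degree}

The graphs $G$ and $G^\times$ have the same maximum degree, so by Theorem~\ref{thm:main} we may again assume that $G$ is bipartite. Give each edge of $G[U]$ the reciprocal of the larger degree of its ends in $G[U]$. This is a fractional matching of a bipartite graph, and therefore a convex combination of matchings. So its expectation lies in $\cC(G)$.

Condition on both ends of an edge being up. The numbers of their other up neighbors are independent, because the ends have no common neighbor. Each is stochastically at most a binomial variable with parameters $d-1$ and $\gamma$. If $B_1',B_2'$ are independent variables with that distribution, the expected value of the edge is at least
\[
\gamma^2\,\EE\,\frac1{1+\max(B_1',B_2')}=\frac1{d^2}\,\EE\,\frac{B_1B_2}{\max(B_1,B_2)}=r_d(\gamma),
\]
where the first equality is size-biasing. Since $\cC(G)$ is closed under decreasing coordinates, it contains $r_d(\gamma)\mathbf 1$. Finally, $K_{d,d}$ has $d^2$ edges and expected matching number $\EE\min(B_1,B_2)=d^2r_d(\gamma)$, so it supports no larger common load. \qed

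\section{Conclusions}
\label{sec:conclusions}

For pair requests and a one-slot lifetime, a quantum switch whose independent links succeed with probability at most $1/(1+2^{-1/3})$ supports all the traffic that its crossbar supports, and this threshold is exact. In that range, bipartite arguments give optimal worst-case load guarantees for every request graph, with no loss for odd sets. Max-Weight is stable whenever these guarantees hold with slack.

Several questions remain. The threshold is set by the triangle, and we do not know its value for graphs without short odd cycles. We do not know whether Theorem~\ref{thm:degree} holds for all graphs when $p^*<\gamma\le2/3$. Finally, the proof relies on the Tutte matrix and does not cover requests among three or more users.

\end{document}
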